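# A Short Proof of Strong Convergence of the Halpern-Type Proximal Point Algorithm for Mixed Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to give a short proof of the theorem of Izuchukwu, Aremu, Oyewole, Mewomo, and Khan on the Halpern-type proximal point algorithm for mixed equilibrium problems in Hadamard spaces. Of their assumptions on the problem we keep two: the bifunction is monotone, and the resolvents of all orders exist on the constraint set. We first compare two resolvents that have different orders and different base points. We then use this comparison to bound each step of the algorithm explicitly by the resolvent of the anchor. The proof of strong convergence needs no subsequences, asymptotic centers, or Δ-convergence. When a solution exists and the weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, it also weakens the step-size condition $\lambda_n\to\infty$ to $\alpha_n/\lambda_n^2\to0$. We close with examples concerning the hypotheses.

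## 1. Introduction

Let $C$ be a nonempty set, and let $F:C\times C\to\mathbb R$ and $\Psi:C\to\mathbb R$ be given. The mixed equilibrium problem (MEP) is to

$$\text{find } q\in C \text{ such that } F(q,y)+\Psi(y)-\Psi(q)\ge0,\quad\forall y\in C. \tag{1}$$

We write $\Gamma$ for its solution set. The choice $F\equiv0$ gives the minimization problem, and the choice $\Psi\equiv0$ gives the equilibrium problem.

A standard method for such problems is the proximal point algorithm (PPA), which iterates the resolvents $J_\lambda$ of the problem (see Rockafellar [1]). The PPA may fail to converge strongly, even in a Hilbert space [2]. For this reason, Kamimura and Takahashi [3] and Xu [4] combined it with the iteration of Halpern [5]. For a closed convex subset $C$ of a Hadamard space, their scheme reads

$$u,x_1\in C,\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)J_{\lambda_n}x_n, \tag{2}$$

where $\alpha_n\in(0,1)$ and $\lambda_n>0$.

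In Hadamard spaces, the PPA and its variants have been studied for convex functions [6, 7], for equilibrium problems [8, 9], and for monotone vector fields [10]. Izuchukwu et al. [11] treated the MEP. Their study culminates in the following result, which we regard as its main theorem.

**Theorem 1** ([11], Theorem 8). *Let $C$ be a nonempty closed convex subset of a Hadamard space, and let $\Psi$ be convex and lower semicontinuous. Let $F$ vanish on the diagonal, be monotone, be convex in its second variable, and satisfy the coercivity condition (A4) recalled in Section 6. Assume that the resolvents $J_\lambda$, $\lambda>0$, are defined on $C$. Let $\{x_n\}$ be given by (2), with $\lambda_n\to\infty$.*

*(i) The sequence $\{J_{\lambda_n}x_n\}$ is bounded if and only if $\Gamma\ne\emptyset$.*

*(ii) If $\Gamma\neq\emptyset$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$, then $\{x_n\}$ and $\{J_{\lambda_n}x_n\}$ converge strongly to the point $P_\Gamma u$ of $\Gamma$ nearest to $u$.*

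The existence of the resolvents is a standing assumption of [11] from its Section 4 onward. It does not follow from the other hypotheses (see Example 1).

The proof in [11] reaches a recursion $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$ in which $\delta_n$ depends on the iterates. The difficulty is to show that $\limsup\delta_n\le0$. This is done by extracting a Δ-convergent subsequence, identifying its limit as a solution through asymptotic centers, and applying the Δ-lower semicontinuity of the squared distance.

The closest later work known to us is that of Sipoş ([12], Theorem 3.4), who adapted a proof of Aoyama and Toyoda [13]. He obtained conclusion (ii) for abstract families of resolvents under the condition $\inf\lambda_n>0$. His error term also depends on the iterates. He controls it through the convergence of an auxiliary curve of fixed points, a limit superior lemma for approximate fixed points, and a two-stage argument based on Maingé's lemma.

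Our purpose is to remove this difficulty by making $\delta_n$ independent of the iterates. Monotonicity and the triangle inequality give

$$d^2(u,J_\mu u)\le d^2(u,J_\lambda x)+\frac{\mu^2}{\lambda^2}\,d^2(x,J_\lambda x).$$

Take $x=x_n$, $\lambda=\lambda_n$, and $\mu=\lambda_n/\sqrt{\alpha_n}$. The right side is then a multiple of the sum of the two terms that are subtracted when one step of (2) is estimated. Theorem 1 thus reduces to the convergence of $J_\mu u$ as $\mu\to\infty$, for which a short Cauchy argument suffices.

This inequality and this choice of $\mu$ are our contribution, and we know of no earlier proof that uses them. The other ingredients are known:

- The idea of comparing Halpern iterates with an approximating curve goes back to [5], and the resolvent curve was used for this purpose in [14].
- Inequality (6) below is the joint $(P_2)$ property of Leuştean, Nicolae, and Sipoş [15].
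- The Cauchy argument is taken from Sipoş ([16], Section 5), who traces it to Minty and Halpern.

We prove these facts in the form we need. The only result quoted in our proof of Theorem 1 is the inequality that characterizes CAT(0) spaces.

The paper is arranged as follows. Section 2 fixes notation and collects three lemmas. Section 3 establishes the resolvent inequalities. Section 4 treats the convergence of the resolvent and, as a supplement, the Δ-convergence of the PPA. Section 5 proves the strengthened form of Theorem 1, and Section 6 contains the examples. Sections 2.2 and 4.2 are not needed for the main theorem.

## 2. Preliminaries

### 2.1. Geometry of Hadamard Spaces

**Definition 1.** A *Hadamard space* is a complete CAT(0) space $(X,d)$. Any two points $x,y\in X$ are joined by a unique geodesic segment. For $t\in[0,1]$, the point of this segment at distance $(1-t)d(x,y)$ from $x$ is written $tx\oplus(1-t)y$. A subset of $X$ is *convex* if it contains the segment between any two of its points.

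**Definition 2** (see [17]). The *quasilinearization* on $X$ is given by

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\left(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\right).$$

The following inequality characterizes CAT(0) spaces among geodesic spaces.

**Lemma 1** (see [18]). *If $X$ is a CAT(0) space, $x,y,z\in X$, and $t\in[0,1]$, then*

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y).$$

We also need the simplest case of a well-known lemma on real sequences.

**Lemma 2** (cf. [4]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, and $\delta_n\to0$. Then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $\delta_n\le\varepsilon$ for $n\ge N$. By induction, $a_{n+1}\le\varepsilon+a_N\prod_{k=N}^n(1-\alpha_k)$ for $n\ge N$. The product tends to $0$. □

### 2.2. Asymptotic Centers and Δ-Convergence

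**Definition 3.** An *asymptotic center* of a bounded sequence $\{x_n\}$ is a minimizer over $X$ of $y\mapsto\limsup_n d(y,x_n)$. The sequence *Δ-converges* to $c$ if $c$ is the unique asymptotic center of each of its subsequences.

**Lemma 3** (see [19, 20]). *A bounded sequence in a Hadamard space has exactly one asymptotic center. This point belongs to every closed convex set that contains the sequence.*

## 3. The Resolvent Operator

### 3.1. Definition and Standing Assumptions

From now on, $C$ is a nonempty closed convex subset of a Hadamard space $X$. We put

$$G(x,y)=F(x,y)+\Psi(y)-\Psi(x),$$

so that $\Gamma=\{q\in C: G(q,y)\ge0\ \ \forall y\in C\}$.

**Definition 4** (see [11]). For $x\in C$ and $\lambda>0$, the *resolvent* $J_\lambda x$ is the set of all $z\in C$ such that

$$G(z,y)+\frac1\lambda\langle\overrightarrow{zy},\overrightarrow{xz}\rangle\ge0,\quad\forall y\in C.$$

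By Definition 2, this condition is the same as

$$d^2(x,z)+d^2(z,y)-d^2(x,y)\le2\lambda\,G(z,y),\quad\forall y\in C. \tag{3}$$

We use only the following two of the hypotheses that Theorem 1 places on $F$ and $\Psi$.

**(H1)** $F$ is monotone, that is, $F(x,y)+F(y,x)\le0$ for all $x,y\in C$. Equivalently, $G(x,y)\le-G(y,x)$ for all $x,y\in C$.

**(H2)** $J_\lambda x\ne\emptyset$ for all $x\in C$ and $\lambda>0$.

### 3.2. Basic Properties of the Resolvent

**Theorem 2.** *Assume (H1). Let $x,u\in C$, $\lambda,\mu>0$, $v\in J_\lambda x$, and $w\in J_\mu u$.*

*(i) For every $q\in\Gamma$,*

$$d^2(x,v)+d^2(v,q)\le d^2(x,q). \tag{4}$$

*(ii) We have*

$$d^2(u,w)\le d^2(u,v)+\frac{\mu^2}{\lambda^2}\,d^2(x,v). \tag{5}$$

*(iii) Suppose that $x=u$. If $\mu=\lambda$, then $v=w$. If $\mu<\lambda$, then $d^2(v,w)\le d^2(u,v)-d^2(u,w)$.*

*Proof.* (i) Take $z=v$ and $y=q$ in (3), and note that $G(v,q)\le-G(q,v)\le0$.

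(ii) Put $t=\mu/\lambda$. Applying (3) to $w$, then (H1), and then (3) to $v$, we get

$$\begin{aligned}
d^2(u,w)+d^2(v,w)-d^2(u,v)&\le2\mu\,G(w,v)\le-2\mu\,G(v,w)\\
&\le t\left[d^2(x,w)-d^2(x,v)-d^2(v,w)\right].
\end{aligned} \tag{6}$$

Since $d(x,w)\le d(x,v)+d(v,w)$, the bracket is at most $2d(x,v)d(v,w)$. Hence

$$d^2(u,w)+d^2(v,w)\le d^2(u,v)+2t\,d(x,v)\,d(v,w). \tag{7}$$

The last term is at most $t^2d^2(x,v)+d^2(v,w)$, which gives (5).

(iii) For $x=u$, inequality (6) rearranges to

$$(1+t)\,d^2(v,w)\le(1-t)\left[d^2(u,v)-d^2(u,w)\right].$$

If $t=1$, this gives $v=w$. If $t<1$, divide by $1-t$ and use $(1+t)/(1-t)\ge1$. □

Under (H1) and (H2), we may therefore treat each $J_\lambda$ as a mapping from $C$ to $C$.

## 4. Convergence Results

### 4.1. Convergence of the Resolvent

The next result corresponds to ([16], Theorem 5.3). It also gives ([11], Theorem 6), once the limit $\lambda\to0$ printed there is corrected to $\lambda\to\infty$ (see Example 2).

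**Theorem 3.** *Assume (H1) and (H2). Let $u\in C$, and put $r(\mu)=d(u,J_\mu u)$ for $\mu>0$. Then $\Gamma\ne\emptyset$ if and only if $r$ is bounded. In that case, $\Gamma$ has a unique point $P_\Gamma u$ nearest to $u$, and $J_\mu u\to P_\Gamma u$ as $\mu\to\infty$.*

*Proof.* If $q\in\Gamma$, then $r(\mu)\le d(u,q)$ for all $\mu$, by (4).

Conversely, let $r$ be bounded. By Theorem 2(iii),

$$d^2(J_\lambda u,J_\mu u)\le r(\lambda)^2-r(\mu)^2,\qquad\mu<\lambda.$$

Thus $r$ is nondecreasing, so it has a finite limit at infinity. The same inequality then shows that $J_\mu u$ is Cauchy as $\mu\to\infty$. Let $p\in C$ be its limit. Applying (5) to $v=J_\lambda u$ and $w=J_1p$, we get

$$d^2(p,J_1p)\le d^2(p,J_\lambda u)+\frac{r(\lambda)^2}{\lambda^2}\longrightarrow0\quad\text{as }\lambda\to\infty.$$

So $J_1p=p$, and (3) with $x=z=p$ shows that $p\in\Gamma$.

Finally, let $q\in\Gamma$. Taking $x=u$ and $\lambda\to\infty$ in (4) gives $d^2(u,p)+d^2(p,q)\le d^2(u,q)$. Hence $p$ is the unique point of $\Gamma$ nearest to $u$. □

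### 4.2. The Proximal Point Algorithm

Theorem 2 also yields the Δ-convergence theorem ([11], Theorem 7), without its semicontinuity assumptions. The argument follows the lines of [15]. Its step-size condition, due to Brézis and Lions [21], holds in particular when $\inf\lambda_n>0$.

**Theorem 4.** *Assume (H1), (H2), and $\Gamma\ne\emptyset$. Let $x_1\in C$ and $x_{n+1}=J_{\lambda_n}x_n$, where $\lambda_n>0$ and $\sum\lambda_n^2=\infty$. Then $\{x_n\}$ Δ-converges to a point of $\Gamma$.*

*Proof.* Put $s_n=d(x_n,x_{n+1})/\lambda_n$. For $q\in\Gamma$, inequality (4) reads

$$\lambda_n^2s_n^2\le d^2(x_n,q)-d^2(x_{n+1},q).$$

Hence $\ell(q)=\lim d(x_n,q)$ exists, $\{x_n\}$ is bounded, and $\sum\lambda_n^2s_n^2<\infty$. Inequality (5) with $x=x_n$, $u=v=x_{n+1}$, and $w=x_{n+2}$ gives $s_{n+1}\le s_n$. Therefore $s_n\to0$.

Let $c$ be the asymptotic center of a subsequence. By Lemma 3, $c\in C$, so we may put $w=J_1c$. By (7),

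$$d^2(c,w)+d^2(x_n,w)\le d^2(x_n,c)+2s_{n-1}\,d(x_n,w),\qquad n\ge2.$$

Take the limit superior along the subsequence. The minimizing property of $c$ forces $w=c$, so $c\in\Gamma$ by (3).

In particular, the asymptotic center $c_0$ of the whole sequence lies in $\Gamma$, and $\ell(c_0)\le\ell(c)$. Thus $c_0$ is also an asymptotic center of the subsequence, and $c=c_0$ by Lemma 3. □

## 5. Asymptotic Behavior of the Halpern-Type Algorithm

We now prove the main result. It contains Theorem 1, because $\lambda_n\to\infty$ implies $\alpha_n/\lambda_n^2\to0$.

**Theorem 5.** *Assume (H1) and (H2). Let $\{x_n\}$ be given by (2), where $\alpha_n\in(0,1)$ and $\lambda_n>0$, and put $v_n=J_{\lambda_n}x_n$.*

*(i) If $\Gamma\ne\emptyset$, then $\{v_n\}$ is bounded. The converse holds if $\lambda_n\to\infty$.*

*(ii) If $\Gamma\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\alpha_n/\lambda_n^2\to0$, then $\{x_n\}$ and $\{v_n\}$ converge strongly to $P_\Gamma u$.*

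*Proof.* Write $r(\mu)=d(u,J_\mu u)$. By (5),

$$r(\mu)^2\le d^2(u,v_n)+\frac{\mu^2}{\lambda_n^2}\,d^2(x_n,v_n),\qquad\mu>0,\ n\ge1. \tag{8}$$

Suppose that $\Gamma\ne\emptyset$, and put $p=P_\Gamma u$ and $\mu_n=\lambda_n/\sqrt{\alpha_n}$. Using in turn Lemma 1, inequality (4), and inequality (8) with $\mu=\mu_n$, we get

$$\begin{aligned}
d^2(x_{n+1},p)&\le\alpha_nd^2(u,p)+(1-\alpha_n)\left[d^2(v_n,p)-\alpha_nd^2(u,v_n)\right]\\
&\le\alpha_nd^2(u,p)+(1-\alpha_n)\left[d^2(x_n,p)-d^2(x_n,v_n)-\alpha_nd^2(u,v_n)\right]\\
&\le(1-\alpha_n)\,d^2(x_n,p)+\alpha_n\delta_n,
\end{aligned} \tag{9}$$

where

$$\delta_n=d^2(u,p)-(1-\alpha_n)\,r(\mu_n)^2.$$

Note also that $d(v_n,p)\le d(x_n,p)$, by (4).

(i) Let $\Gamma\neq\emptyset$. Since $\delta_n\le d^2(u,p)$, induction in (9) gives $d(x_n,p)\le\max\{d(x_1,p),d(u,p)\}$. So $\{v_n\}$ is bounded.

Conversely, let $\lambda_n\to\infty$ and $d(u,v_n)\le M$ for all $n$. Then $d(u,x_{n+1})=(1-\alpha_n)d(u,v_n)\le M$, so $d(x_n,v_n)\le2M$ for $n\ge2$. Letting $n\to\infty$ in (8) gives $r(\mu)\le M$ for every $\mu>0$. By Theorem 3, $\Gamma\ne\emptyset$.

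(ii) Here $\mu_n\to\infty$, so $r(\mu_n)\to d(u,p)$ by Theorem 3. Since $\alpha_n\to0$, we have $\delta_n\to0$. Lemma 2 and (9) give $x_n\to p$, and hence $v_n\to p$. □

**Remark 1.** The proof in [11] uses only $d(v_n,p)\le d(x_n,p)$ at the second step of (9). Keeping the term $d^2(x_n,v_n)$ is what allows (8) to remove the iterates from $\delta_n$. We have not used the nonexpansiveness of the resolvent, the Cauchy–Schwarz inequality of [17], or the closedness and convexity of $\Gamma$. The curvature condition enters once, in the first line of (9).

Taking $\Psi\equiv0$ in Theorem 5 gives the corresponding result for monotone equilibrium problems that satisfy (H2). Taking $F\equiv0$ gives the following result for convex minimization (compare [7]).

**Corollary 1.** *Let $\Psi:C\to\mathbb R$ be convex and lower semicontinuous, and let $J_\lambda x$ be the minimizer of $2\lambda\Psi+d^2(x,\cdot)$ over $C$. Then statements (i) and (ii) of Theorem 5 hold with $\Gamma=\operatorname{argmin}_C\Psi$.*

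*Proof.* The minimizer $z$ exists and is unique by the theorem of Jost and Mayer (see [18]), applied in the Hadamard space $C$. For $y\in C$ and $t\in(0,1)$, compare $z$ with $ty\oplus(1-t)z$. Convexity and Lemma 1 give, after division by $t$,

$$2\lambda\Psi(z)+d^2(x,z)\le2\lambda\Psi(y)+d^2(x,y)-(1-t)\,d^2(z,y).$$

Letting $t\to0$ gives (3) with $F\equiv0$. So (H2) holds, and (H1) is trivial. □

## 6. Examples

In this section $X=C=\mathbb R$, so that $\langle\overrightarrow{zy},\overrightarrow{xz}\rangle=(y-z)(z-x)$. The coercivity condition of [11] is the following.

**(A4)** For all $\bar x\in X$ and $\lambda>0$, there are a compact set $D\subset C$ and a point $y\in D$ such that $G(z,y)+\frac1\lambda\langle\overrightarrow{zy},\overrightarrow{\bar xz}\rangle<0$ for every $z\in C\setminus D$.

**Example 1** (condition (H2) has to be assumed). Let $\Psi\equiv0$ and $F(z,y)=\sigma(z)(y-z)$, where $\sigma(z)=1$ for $z\ge0$ and $\sigma(z)=-1$ for $z<0$. Then $F$ vanishes on the diagonal, is monotone, and is affine in $y$. Condition (A4) holds with $y=0$ and $D=[-|\bar x|,|\bar x|]$.

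However, $z\in J_\lambda0$ would require $\sigma(z)+z/\lambda=0$, which is impossible. Likewise $\Gamma=\emptyset$, because $\sigma$ never vanishes. Thus the existence statements ([11], Theorems 3 and 4) need a further hypothesis. Theorem 1 is unaffected, since (H2) is assumed there.

**Example 2** (the direction of the limit in Theorem 3). Let $F\equiv0$ and $\Psi(y)=y^2/2$. Then $\Gamma=\{0\}$ and $J_\lambda u=u/(1+\lambda)$, and (A4) holds with $D=\{J_\lambda\bar x\}$. For $u\neq0$, the point $J_\lambda u$ tends to $P_\Gamma u=0$ as $\lambda\to\infty$, but it tends to $u\notin\Gamma$ as $\lambda\to0$.

**Example 3** (some condition on $\lambda_n$ is needed in Theorem 5(ii)). In the setting of Example 2, take $u=2$ and $\lambda_n=\alpha_n=1/(n+1)$. With $\beta_n=2\alpha_n/(1+\alpha_n)$, the iteration (2) becomes

$$x_{n+1}-1=(1-\beta_n)(x_n-1)+\beta_n\alpha_n.$$

Lemma 2, applied to $|x_n-1|$, shows that $x_n\to1\notin\Gamma$.

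## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, pp. 877–898, 1976.

[2] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, vol. 29, pp. 403–419, 1991.

[3] S. Kamimura and W. Takahashi, "Approximating solutions of maximal monotone operators in Hilbert spaces," *J. Approx. Theory*, vol. 106, pp. 226–240, 2000.

[4] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, pp. 240–256, 2002.

[5] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, pp. 957–961, 1967.

[6] M. Bačák, "The proximal point algorithm in metric spaces," *Israel J. Math.*, vol. 194, pp. 689–701, 2013.

[7] Y. Kimura and F. Kohsaka, "Two modified proximal point algorithms for convex functions in Hadamard spaces," *Linear Nonlinear Anal.*, vol. 2, pp. 69–86, 2016.

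[8] P. Kumam and P. Chaipunya, "Equilibrium problems and proximal algorithms in Hadamard spaces," arXiv:1807.10900.

[9] H. Khatibzadeh and V. Mohebbi, "Monotone and pseudo-monotone equilibrium problems in Hadamard spaces," arXiv:1611.01829.

[10] P. Chaipunya and F. Kohsaka, "The proximal point method and its two variants for monotone vector fields in Hadamard spaces," arXiv:2605.01354.

[11] C. Izuchukwu, K. O. Aremu, O. K. Oyewole, O. T. Mewomo, and S. H. Khan, "On mixed equilibrium problems in Hadamard spaces," *J. Math.*, vol. 2019, Article ID 3210649, 2019.

[12] A. Sipoş, "Abstract strongly convergent variants of the proximal point algorithm," arXiv:2108.13994.

[13] K. Aoyama and M. Toyoda, "Approximation of zeros of accretive operators in a Banach space," *Israel J. Math.*, vol. 220, pp. 803–816, 2017.

[14] S. Kamimura and W. Takahashi, "Weak and strong convergence of solutions to accretive operator inclusions and applications," *Set-Valued Anal.*, vol. 8, pp. 361–374, 2000.

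[15] L. Leuştean, A. Nicolae, and A. Sipoş, "An abstract proximal point algorithm," arXiv:1711.09455.

[16] A. Sipoş, "Revisiting jointly firmly nonexpansive families of mappings," arXiv:2006.02167.

[17] I. D. Berg and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces," *Geom. Dedicata*, vol. 133, pp. 195–218, 2008.

[18] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[19] S. Dhompongsa, W. A. Kirk, and B. Sims, "Fixed points of uniformly Lipschitzian mappings," *Nonlinear Anal.*, vol. 65, pp. 762–772, 2006.

[20] S. Dhompongsa, W. A. Kirk, and B. Panyanak, "Nonexpansive set-valued mappings in metric and Banach spaces," *J. Nonlinear Convex Anal.*, vol. 8, pp. 35–45, 2007.

[21] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel J. Math.*, vol. 29, pp. 329–345, 1978.
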